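\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\renewcommand{\qedsymbol}{$\diamondsuit$}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\MM}{\mathfrak M}
\newcommand{\bs}{\mathbf s}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Exceptional gains of quantized linear systems]{Exceptional gains
for left invertibility of scalar quantized systems: a degree-free height
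bound and counting results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare two notions of left invertibility for the system $x^+=ax+u$,
$y=\lfloor x\rfloor$, where $a\neq0$ and $u$ ranges over a finite
alphabet with minimum gap $d$. Call $a$ exceptional if the system is
uniformly left invertible but not uniformly left D-invertible. Dubbini,
Monge and Bicchi showed that the exceptional numbers of degree at most
$K$ can accumulate only at $\pm(d-1)$. We prove that every exceptional
number, whatever its degree, has Mahler measure less than
$4(|a|+1)/(|a|+1-d)$. We then count the exceptional numbers of degree at
most $K$ with $|a|\geq d-1+\theta$, as $\theta\to0$. There are $O(1)$ of
them if $d<1$, $O(\theta^{-1})$ if $1\leq d<2$, and $O(\theta^{-K})$ if
$d\geq2$. For every alphabet with irrational $d>1$ these orders are
exact, and $d-1$ is an accumulation point. For irrational $d>2$ and
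$K\geq2$, the point $1-d$ is an accumulation point if and only if the
alphabet does not contain both $0$ and $d$. An example shows that further
accumulation points can appear when the degree is not bounded.
\end{abstract}

\maketitle

\section{Introduction}

A control system is left invertible when its inputs can be reconstructed
from its outputs. For linear systems with exact measurements the question
is classical \cite{BM,Sil}. When the sensor reports only the cell of a
partition in which the state lies, the answer also depends on the
arithmetic of the coefficients. We study this dependence for the scalar
system $x^+=ax+u$, $y=\lfloor x\rfloor$, with inputs in a finite alphabet
$\cU$ whose closest elements are at distance $d$.

Uniform left invertibility (ULI) asks that different inputs soon put two
trajectories in different cells. Uniform left D-invertibility (ULDI) asks
that they soon put them at distance at least $1$. The second property
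implies the first, and it holds exactly when $|a|\leq d-1$. We call $a$
\emph{exceptional} when the system is ULI but not ULDI.

Dubbini, Monge and Bicchi \cite{DMB} showed that exceptional numbers are
algebraic. Dubbini, Piccoli and Bicchi \cite{DPB} proved that ULI and
ULDI agree in any dimension when the entries of the state matrix are
algebraically independent. The main theorem of \cite{DMB} (Theorem 5
there) says that the exceptional numbers of degree at most $K$ form a
discrete set, apart from possible accumulation at $\pm(d-1)$. We know of
no later improvement. Its proof uses a quantitative Kronecker theorem of
Dubbini and Monge \cite{DM}, whose constant $2^{\lfloor K/2\rfloor}$ grows
with the degree. It yields only a necessary condition for being
exceptional, so it does not tell whether accumulation takes place.

We strengthen that theorem in three ways.
\begin{itemize}
\item Every exceptional $a$, of any degree, satisfies $d-1<|a|\leq d$ and
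has Mahler measure less than $4(|a|+1)/(|a|+1-d)$
(Theorem \ref{th:height}). The constant $4$ cannot be replaced by a number
less than $1$.
\item The number of exceptional $a$ of degree at most $K$ with
$|a|\geq d-1+\theta$ is $O(1)$, $O(\theta^{-1})$ or $O(\theta^{-K})$,
according as $d<1$, $1\leq d<2$ or $d\geq2$. The order is exact for every
alphabet with irrational $d>1$ (Theorem \ref{th:main}).
\item For irrational $d>1$, accumulation at $d-1$ always takes place. For
irrational $d>2$ and $K\geq2$, accumulation at $1-d$ takes place exactly
when $\{0,d\}\not\subset\cU$ (Theorem \ref{th:main}).
\end{itemize}

For the upper bounds we combine the translation argument of \cite{DMB}
with a dimension-free criterion for solving linear congruences in a cube.
The method behind this criterion is not ours. It adapts the
symmetrization argument by which Guo, Fang and Lu \cite{GFL} proved the
Koml\'os conjecture, in the quadratic-energy form used by Akbas and Sra
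\cite{AS}. An induction on dimension for lattice coverings, with Gaussian
measure in place of eigenvalues, appears in Banaszczyk and Szarek
\cite{BS}. For the lower bounds we must prove that many systems \emph{are}
ULI. We describe the pairs of trajectories with equal outputs when $|a|$
is close to $d-1$. Equidistribution in a compact group then gives many
polynomials whose roots admit no such pair.

Section \ref{sec:problem} fixes the definitions and Section
\ref{sec:background} collects the tools. Section \ref{sec:uli} proves the
height bound, the upper bounds and the lower bounds, and ends with the
counting theorem. The examples in Section \ref{sec:examples} test the
constants and the hypotheses; one of them disproves a conjecture of
\cite{DM}. Section \ref{sec:conclusions} lists the cases left open, and
Section \ref{sec:notations} is a table of symbols.

\section{Statement of the problem}\label{sec:problem}

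After rescaling \cite[Remark 1]{DMB}, a scalar linear system with a
uniform output quantizer takes the form
\begin{equation}\label{eq:system}
x(k+1)=ax(k)+u(k),\qquad y(k)=\lfloor x(k)\rfloor,\qquad u(k)\in\cU .
\end{equation}
Throughout, $a\neq0$ is real and $\cU\subset\R$ is finite, with at least
two elements. For two trajectories $x,x'$ with inputs $u,u'$, the
differences $z=x-x'$ and $v=u-u'$ obey the \emph{difference system}
$z(k+1)=az(k)+v(k)$, $v(k)\in\cU-\cU$.

\begin{Definition}
A \emph{confusing pair} of length $N\geq1$ is a pair of trajectories with
$u(0)\neq u'(0)$ and $y(k)=y'(k)$ for $0\leq k\leq N$. The system is
\emph{ULI in $N$ steps} if no such pair exists, and \emph{ULI} if this
holds for some $N$. Replacing $y(k)=y'(k)$ by $|z(k)|<1$ defines
\emph{ULDI}.
\end{Definition}

\begin{Remark}
These are the notions of \cite{DMB}. As in the proof of Proposition 1
there, observation starts at the state on which the input acts. The
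waiting time allowed in \cite{DMB} makes no difference: the initial states
are arbitrary and $a\neq0$, so any pair of states can occur at any time.
\end{Remark}

Let $d$ be the least distance between distinct elements of $\cU$, and put
\[
\sigma=\operatorname{sign}a,\qquad \delta=\delta(a)=|a|+1-d,\qquad
\gamma=\frac{\delta}{1+|a|}.
\]
The first assertion below is \cite[Proposition 1]{DMB}. The second is
\cite[Theorem 6]{DMB} without the hypothesis $|a|>2$.

\begin{Proposition}\label{pr:basic}
The system is ULDI if and only if $\delta\leq0$. If $|a|>d$, it is not
ULI.
\end{Proposition}

\begin{proof}
If $|z(0)|,|z(1)|<1$, then $|v(0)|<1+|a|$, which forces $v(0)=0$ when
$\delta\leq0$. When $\delta>0$, the sequence
\begin{equation}\label{eq:orbit}
z(k)=(-\sigma)^k(1-\gamma)=(-\sigma)^k\frac{d}{1+|a|}
\end{equation}
lies in $(-1,1)$ and has $z(k+1)-az(k)=\pm d$ for all $k$.

If $|a|>d$, take $x(0)=0$, $x'(0)=d/|a|$ and $v(0)=\sigma d$. Then
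$y(0)=y'(0)$ and $x(1)=x'(1)$. Equal inputs from then on give confusing
pairs of every length.
\end{proof}

\begin{Definition}
Let $\cE$ be the set of exceptional $a$, that is, of those $a\neq0$ for
which \eqref{eq:system} is ULI but not ULDI. Let $\cE_K$ consist of its
algebraic elements of degree at most $K$. For $0<\theta\leq1$ put
\[
\cN_K^{\pm}(\theta)=\#\{a\in\cE_K:\ \pm a>0,\ \delta(a)\geq\theta\},
\qquad \cN_K=\cN_K^++\cN_K^- .
\]
\end{Definition}

In this notation, the main theorem of \cite{DMB} says that
$\cN_K(\theta)$ is finite.

\begin{Problem}
Bound the height of the elements of $\cE$ independently of their degree,
and find the order of growth of $\cN_K^\pm(\theta)$ as $\theta\to0$.
\end{Problem}

Constants implied by $O$, $\gg$ and $\asymp$ may depend on $\cU$, on $K$
and on auxiliary fixed parameters. They never depend on $a$, on $\theta$,
or on the large parameters $X$ and $H$ used below.

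\section{Mathematical background}\label{sec:background}

\subsection{Density theorems and Mahler measure}

We identify a polynomial $Q=\sum_{k=0}^NQ_kx^k$ with its coefficient
vector. Let $\Lambda_N$ be the lattice of integer polynomials of degree at
most $N$ that vanish at $a$, and let
\[
\Gamma_N=\R\,(1,a,\dots,a^N)+\Z^{N+1}.
\]

\begin{Theorem}[Kronecker, {\cite[Ch.~III]{Cas}}]\label{th:kronecker}
The closure of $\Gamma_N$ is the set of $\zeta\in\R^{N+1}$ such that
$Q\cdot\zeta\in\Z$ for all $Q\in\Lambda_N$.
\end{Theorem}

We also use the following form of Weyl's theorem.

\begin{Theorem}[Weyl]\label{th:weyl}
Let $G$ be a closed subgroup of a torus and $\Phi:\Z^K\to G$ a
homomorphism with dense image. Let $V\subset G$ and $B\subset\R^K$ be
nonempty open sets. Then there is $c>0$ such that, for all large real $H$,
at least $cH^K$ points $m\in\Z^K\cap HB$ have $\Phi(m)\in V$.
\end{Theorem}

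Indeed, one may assume that $B$ is a cube. The sum of a nontrivial
character of $G$ over the points $\Phi(m)$ is then a product of geometric
sums, one of which is bounded. So Weyl's criterion \cite[Ch.~4]{KN}
applies.

The Mahler measure of $Q=c\prod_j(x-\zeta_j)$ is
$\MM(Q)=|c|\prod_j\max\{1,|\zeta_j|\}$. It is multiplicative, and it
satisfies $\MM(Q)\leq\|Q\|_2$ and $|Q_k|\leq2^{\deg Q}\MM(Q)$
\cite[\S1.6]{BG}. For algebraic $a$ with primitive minimal polynomial
$P_a\in\Z[x]$, we write $\MM(a)=\MM(P_a)$.

For an ordered basis $b_1,b_2,\dots$ of a Euclidean lattice, the
Gram--Schmidt vector $b_i^*$ is the component of $b_i$ orthogonal to
$b_1,\dots,b_{i-1}$. Every lattice has a \emph{reduced} basis, for which
$|b_1|^2\leq2^{i-1}|b_i^*|^2$ for all $i$ \cite{LLL}.

If $a$ is transcendental, then $\Lambda_N=0$. If $a$ has degree
$J\leq N$, Gauss's lemma shows that $P_a,xP_a,\dots,x^{N-J}P_a$ is a basis
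of $\Lambda_N$. In all cases the rank is at most $N$. For any inner
product, the Gram--Schmidt vectors of this basis have the form $P_aT$ with
$T\in\R[x]$ monic, and
\begin{equation}\label{eq:landau}
\|P_aT\|_2\geq\MM(P_aT)\geq\MM(a).
\end{equation}

\subsection{Linear congruences in a cube}

Let $C$ be a nonempty bounded open convex subset of a Euclidean space, and
let $A$ be a positive definite operator on that space. Define
\[
\lambda_A(C)=\inf\Big\{\int\langle A\nabla f,\nabla f\rangle:\
f\in C_c^\infty(C),\ \int f^2=1\Big\}.
\]
This number does not increase when $C$ is enlarged. We need three
classical facts.
\begin{enumerate}[(E1)]
\item For $0\leq r\leq1$ we have
$\lambda_A((1-r)C_0+rC_1)\leq(1-r)\lambda_A(C_0)+r\lambda_A(C_1)$
\cite[\S6]{BL}.
\item Steiner symmetrization along an eigenvector of $A$ does not increase
$\lambda_A$ \cite[\S2.2]{Hen}.
\item For $p>0$, $q\geq0$ and $f\in C_c^\infty(\R)$,
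\[
\int\big(pf'(h)^2+q|h|f(h)^2\big)\,dh\geq\mu\,p^{1/3}q^{2/3}\int f^2 .
\]
Here $\mu=1.0187\ldots$ is the lowest eigenvalue of $-d^2/dh^2+|h|$. The
eigenfunction is $\operatorname{Ai}(|h|-\mu)$, and $-\mu$ is the first
zero of $\operatorname{Ai}'$ \cite[\S9.9]{NIST}.
\end{enumerate}
The first two are usually stated for $A=I$. The substitution
$x\mapsto A^{-1/2}x$ gives the general case.

\begin{Definition}
A nonempty bounded open convex set $C$ is \emph{wide} if
$\lambda_A(C)\leq\pi^2\tr A$ for every positive definite $A$.
\end{Definition}

The cube $(-\frac12,\frac12)^m$ is wide. To see this, use its first
eigenfunction $\prod_j\cos\pi x_j$, as in \cite{GFL}: the mixed terms of
the energy integrate to zero. The next lemma follows the section argument
of \cite[Lemma 3.4]{GFL} and \cite{AS}, applied to a projection.

\begin{Lemma}\label{le:wide}
Let $C$ be wide in a space of dimension at least $2$, and let $v$ be a
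unit vector. For $y\in v^\perp$ let $\ell(y)$ be the length of
$C\cap(y+\R v)$. Then $\{y:\ell(y)>\frac14\}$ is wide in $v^\perp$.
\end{Lemma}

\begin{proof}
Fix a positive definite $A$ on $v^\perp$. For $p>0$, let $A\oplus p$ be
its extension with eigenvalue $p$ on $v$. Wirtinger's inequality on each
chord gives
\[
\frac{\pi^2p}{(\sup\ell)^2}\leq\lambda_{A\oplus p}(C)\leq\pi^2(\tr A+p).
\]
Letting $p\to\infty$ we get $\sup\ell\geq1$.

The Steiner symmetral $C^*=\{y+hv:2|h|<\ell(y)\}$ is open and convex. Its
sections $C_h=\{y:\ell(y)>2|h|\}$ are nonempty exactly when
$2|h|<\sup\ell$. On this interval $g(h)=\lambda_A(C_h)$ is even, and it is
convex by (E1). Hence there is $q\geq0$ with
\[
g(h)\geq g(\tfrac18)+q\big(|h|-\tfrac18\big).
\]
Let $f\in C_c^\infty(C^*)$ with $\int f^2=1$. By the definition of $g$ on
each section, its energy for $A\oplus p$ is at least
$\int\big(g(h)f^2+p(\partial_hf)^2\big)$. Applying (E3) on each chord, and
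then (E2), we find
\[
g(\tfrac18)-\frac q8+\mu p^{1/3}q^{2/3}\leq\lambda_{A\oplus p}(C^*)
\leq\pi^2(\tr A+p).
\]
If $q=0$, let $p\to0$. If $q>0$, take $p=(0.185)^3q$ and note that
\[
\pi^2(0.185)^3+\tfrac18<0.1875<0.185\,\mu .
\]
In both cases $g(\frac18)\leq\pi^2\tr A$, as required.
\end{proof}

\begin{Proposition}\label{pr:cube}
Let $0\leq n<m$, and let $b_1,\dots,b_n\in\R^m$ satisfy $|b_i^*|\geq4$ for
all $i$. For any real $w_1,\dots,w_n$ there is
$e\in(-\frac12,\frac12)^m$ with $b_i\cdot e\equiv w_i\pmod1$ for all $i$.
\end{Proposition}

\begin{proof}
We prove this for any wide set $C$ in place of the cube, by induction on
$n$. For $n=0$ it says that $C$ is nonempty. For $n\geq1$ put
$v=b_n^*/|b_n^*|$, so that $b_1,\dots,b_{n-1}\in v^\perp$. By Lemma
\ref{le:wide} and induction, the first $n-1$ congruences have a solution
$y\in v^\perp$ with $\ell(y)>\frac14$. They hold on the whole chord
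$C\cap(y+\R v)$. On that chord $b_n\cdot e$ covers an interval of length
$|b_n^*|\ell(y)>1$, so the last congruence can be met too.
\end{proof}

Following \cite{DMB,DM}, let $\epsilon(a)$ be the infimum of the
$\epsilon$ such that, for every $N$, the set $\Gamma_N$ meets every
translate of $(0,\epsilon)^{N+1}$. For $a$ of degree $J$, it is proved in
\cite{DM} that $1\leq\epsilon(a)\MM(a)\leq2^{\lfloor J/2\rfloor}$.

\begin{Corollary}\label{co:epsilon}
For every real algebraic $a\neq0$ we have $\epsilon(a)\leq4/\MM(a)$.
\end{Corollary}

\begin{proof}
Let $\epsilon=4/\MM(a)$ and $c\in\R^{N+1}$. By \eqref{eq:landau},
Proposition \ref{pr:cube} applies to the vectors $\epsilon x^jP_a$. It
gives $e\in(-\frac12,\frac12)^{N+1}$ with $Q\cdot(c+\epsilon e)\in\Z$ for
all $Q\in\Lambda_N$. By Theorem \ref{th:kronecker}, the open cube with
centre $c$ and side $\epsilon$ meets $\Gamma_N$.
\end{proof}

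\section{ULI: the size of the exceptional set}\label{sec:uli}

\subsection{Arbitrary degree}

As in \cite{DMB}, we try to turn an orbit of the difference system into a
confusing pair by translating both initial states. We allow a different
tolerance at each time.

\begin{Lemma}\label{le:steer}
Let $z(0),\dots,z(N)$ be an orbit of the difference system with
$v(0)\neq0$, and let $0<\omega_k\leq1-|z(k)|$. Give $\R^{N+1}$ the norm
$\|Q\|_\omega=(\sum_k\omega_k^2Q_k^2)^{1/2}$. If the system is ULI in $N$
steps, then $\Lambda_N\neq0$, and every ordered basis of $\Lambda_N$ has,
for this norm, a Gram--Schmidt vector of length less than $4$.
\end{Lemma}

\begin{proof}
Choose trajectories with $x-x'=z$, and put $m_k=(x(k)+x'(k))/2$. Suppose
that the conclusion fails for some basis, which is empty if $\Lambda_N=0$.
Apply Proposition \ref{pr:cube} to the vectors $(\omega_kQ_k)_k$, with $Q$
in that basis. We obtain $e\in(-\frac12,\frac12)^{N+1}$ such that the
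point $\zeta_k=\frac12-m_k+\omega_ke_k$ has $Q\cdot\zeta\in\Z$ for all
$Q\in\Lambda_N$. By Theorem \ref{th:kronecker} there is $T\in\R$ with
\[
\dist\big(m_k+Ta^k,\tfrac12+\Z\big)<\omega_k/2\qquad(0\leq k\leq N).
\]
Add $T$ to both initial states. Since $\omega_k+|z(k)|\leq1$, the two new
states at time $k$ are at distance less than $\frac12$ from the centre of
one cell. This is a confusing pair of length $N$.
\end{proof}

\begin{Theorem}\label{th:height}
For every alphabet $\cU$, every $a\in\cE$ is algebraic and satisfies
\[
d-1<|a|\leq d,\qquad \MM(a)<\frac{4(|a|+1)}{|a|+1-d}.
\]
\end{Theorem}

\begin{proof}
The range of $|a|$ is given by Proposition \ref{pr:basic}. Let the system
be ULI in $N$ steps, and apply Lemma \ref{le:steer} to the orbit
\eqref{eq:orbit} with $\omega_k=\gamma$. As $\Lambda_N\neq0$, the number
$a$ is algebraic. By \eqref{eq:landau}, every Gram--Schmidt vector of the
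basis $P_a,xP_a,\dots$ has length at least $\gamma\MM(a)$. Hence
$\gamma\MM(a)<4$.
\end{proof}

There are finitely many algebraic numbers of bounded degree and bounded
Mahler measure, so Theorem \ref{th:height} contains the main theorem of
\cite{DMB}.

\subsection{Bounded degree: upper bounds}

Define
\begin{equation}\label{eq:nu}
\nu=0\ \text{ if }d<1,\qquad \nu=1\ \text{ if }1\leq d<2,\qquad
\nu=K\ \text{ if }d\geq2 .
\end{equation}

\begin{Lemma}\label{le:count}
\begin{enumerate}[(i)]
\item Fix $n$ and $C$. Given integers $Q_1,\dots,Q_n$, the number of
integers $Q_0$ for which $Q$ has a root $a\in\cE$ with
$\delta(a)\max_{k\geq1}|Q_k|\leq C$ is bounded in terms of $n,C,d$.
\item For $X\geq1$, there are $O(X^K)$ numbers $a\in\cE_K$ with
$\MM(a)\leq X$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) We have $|a|\leq d$ and $|a-\sigma(d-1)|=\delta$. The mean value
theorem bounds $|Q(\sigma(d-1))|$ in terms of $n,C,d$. For each sign
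$\sigma$, this confines $Q_0$ to an interval of bounded length.

(ii) The coefficients of $P_a$ are at most $2^KX$ in modulus, so there are
$O(X^K)$ choices for the nonconstant ones. By Theorem \ref{th:height},
part (i) applies with $C=2^{K+2}(d+1)$.
\end{proof}

\begin{Proposition}\label{pr:upper}
For every alphabet and every $K\geq1$, we have
$\cN_K(\theta)=O(\theta^{-\nu})$.
\end{Proposition}

\begin{proof}
Theorem \ref{th:height} and Lemma \ref{le:count}(ii) give
$\cN_K(\theta)=O(\theta^{-K})$ for every $d$. If $d<1$, then
$\delta(a)>1-d$ for all $a$, so $\cE_K$ is finite.

Let $1\leq d<2$ and put $\rho=d/2<1$. The elements of $\cE_K$ with
$|a|>\rho$ have $\delta>1-\rho$, so they are finite in number. Consider
then $a\in\cE_K$ of degree $J$, with $|a|\leq\rho$ and $\delta\geq\theta$.
The system is contractive, so the inputs need differ only at time $0$. We
use the orbit and weights
\[
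z(0)=1-\gamma,\quad z(k)=-\sigma a^{k-1}(1-\gamma)\ \ (k\geq1),\qquad
\omega_0=\omega_1=\gamma,\quad\omega_k=1-\rho\ \ (k\geq2).
\]
Choose $N>K^2$ such that the system is ULI in $N$ steps. Form a basis of
$\Lambda_N$ from a basis of $\Lambda_{K^2}$ that is reduced for
$\|\cdot\|_\omega$, followed by the polynomials $x^{n-J}P_a$ for
$K^2<n\leq N$. By Lemma \ref{le:steer}, one of its Gram--Schmidt vectors
is shorter than $4$.

\emph{Case 1: this vector comes from the reduced basis.} The first vector
of that basis is then a nonzero integer polynomial $Q$ of degree at most
$K^2$, with $Q(a)=0$ and $\|Q\|_\omega=O(1)$. Thus $Q_k=O(1)$ for
$k\geq2$, and $\delta Q_1=O(1)$. This leaves $O(\theta^{-1})$ choices for
the nonconstant coefficients. By Lemma \ref{le:count}(i) there are
$O(\theta^{-1})$ choices for $Q$, and hence for $a$.

\emph{Case 2: it comes from some $x^{n-J}P_a$ with $n>K^2$.} It is then a
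real polynomial $Q=P_aT$ of degree $n$, with $T$ monic. With
$B=4/(1-\rho)$ we have
\[
|Q_0|,|Q_1|\leq4/\gamma,\qquad|Q_k|\leq B\quad(k\geq2).
\]
The leading coefficient $Q_n$ is that of $P_a$, so $1\leq|Q_n|\leq B$. If
$\zeta$ is a complex root of $Q$ with $|\zeta|\geq2B+1$, then
\[
|\zeta|^n\leq\frac{B|\zeta|^n}{|\zeta|-1}+\frac{8|\zeta|}{\gamma}
\leq\frac{|\zeta|^n}2+\frac{8|\zeta|}\gamma ,
\]
and so $|\zeta|^{n-1}\leq16/\gamma$. Hence every root of $P_a$ is
$O(\theta^{-1/K^2})$, and $\MM(a)=O(\theta^{-1/K})$. By Lemma
\ref{le:count}(ii) there are $O(\theta^{-1})$ such numbers $a$.
\end{proof}

\subsection{Confusing pairs near the threshold}

In this subsection and the next we assume $d>1$ and fix the sign $\sigma$.
Put
\[
t=\sigma(d-1),\qquad S=\{s\in\cU:s+d\in\cU\},
\]
so that $a=t+\sigma\delta$. For $s\in S$, write $\tilde s=s+1$ if
$\sigma=1$ and $\tilde s=s$ if $\sigma=-1$. Choose $\delta_0\in(0,1)$ so
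that no distance between inputs lies in $(d,d+\delta_0]$. If $d>2$, we
also require $(d-1)(1-\delta_0)\geq1$, and we put $c_1=(d-2)/d^2$.

\begin{Lemma}\label{le:pairs}
Let $0<\delta\leq\delta_0$, and consider a confusing pair of length $N$,
where $N=1$ or $d>2$. For each $0\leq k<N$ the two inputs at time $k$ are
$s_k$ and $s_k+d$, with $s_k\in S$. There are integers $n_0,\dots,n_N$
such that the numbers $w_k$ defined by
\begin{equation}\label{eq:w}
\delta w_k=an_k-n_{k+1}+\tilde s_k
\end{equation}
lie in $(0,1)$ if $\sigma=1$, and in $[0,1)$ if $\sigma=-1$. Moreover, if
$d>2$ and $0\leq k\leq N-3$, then
\begin{equation}\label{eq:neighbours}
|w_k+w_{k+1}-1|\leq1-c_1\ \ (\sigma=1),\qquad
|w_k-w_{k+1}|\leq1-c_1\ \ (\sigma=-1).
\end{equation}
\end{Lemma}

\begin{proof}
Suppose that $k<N$ and $v(k)\neq0$. Then $|v(k)|<1+|a|=d+\delta$, so
$|v(k)|=d$. Since $|az(k)|<|a|<d$, the number $z(k+1)$ has the sign of
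$v(k)$, and $|z(k+1)|>d-|a|=1-\delta$. Since $|z(k+1)|<1<d$, the number
$az(k)$ has the opposite sign. If $d>2$ and $k+1<N$, then $|az(k+1)|>1$,
which forces $v(k+1)\neq0$. By induction, all this holds for every $k<N$.

Write the lower state at time $k$ as $y(k)+\delta l_k$ and the upper one
as $y(k)+1-\delta r_k$. Then $l_k\geq0$ and $r_k>0$. By the signs just
found, the trajectory that receives $s_k$ is the lower one at time $k+1$.
At time $k$ it is the upper one if $\sigma=1$, and the lower one if
$\sigma=-1$. Take $n_k=y(k)+1$ in the first case and $n_k=y(k)$ in the
second. The state equations of the two trajectories become
\begin{equation}\label{eq:lr}
\begin{aligned}
w_k&=l_{k+1}+|a|r_k,&\quad 1-w_k&=r_{k+1}+|a|l_k&\quad&(\sigma=1),\\
w_k&=l_{k+1}+|a|l_k,&\quad 1-w_k&=r_{k+1}+|a|r_k&\quad&(\sigma=-1).
\end{aligned}
\end{equation}
This gives the range of $w_k$. It also shows that $g_k=l_k+r_k>0$
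satisfies
\begin{equation}\label{eq:g}
g_{k+1}+|a|g_k=1\qquad(0\leq k<N).
\end{equation}

Now let $d>2$ and $k\leq N-3$. By \eqref{eq:g}, $g_{k+2}\leq1/|a|$, and
then $g_{k+1}\geq(|a|-1)/a^2\geq c_1$. If $\sigma=1$, \eqref{eq:lr} shows
that $w_k+w_{k+1}$ and $(1-w_k)+(1-w_{k+1})$ are both at least $g_{k+1}$.
If $\sigma=-1$, the same holds for $w_k+(1-w_{k+1})$ and
$(1-w_k)+w_{k+1}$. This proves \eqref{eq:neighbours}.
\end{proof}

\subsection{Irrational $d$: lower bounds}

Assume now that $d$ is irrational, and fix $K\geq1$. To a word
$\bs=(s_0,\dots,s_{K-1})\in S^K$ we attach the recursion
\begin{equation}\label{eq:xi}
\xi_{i+1}=t\xi_i+\tilde s_i\qquad(0\leq i<K).
\end{equation}

\begin{Definition}
The word $\bs$ is \emph{resonant} if \eqref{eq:xi} has a solution in
$\Q^{K+1}$, and then $\xi(\bs)$ denotes that solution. Otherwise
$\xi(\bs)$ denotes the solution with $\xi_0=0$.
\end{Definition}

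As $t$ is irrational, at most one pair of rationals satisfies
$\tilde s_i=\xi_{i+1}-t\xi_i$. So the rational solution is unique, and
\emph{in a resonant word, $\xi_i$ depends only on the letter $s_i$}, for
$i<K$.

Suppose that $a$ is a root of an integer polynomial
\begin{equation}\label{eq:P}
P(x)=\sum_{j=0}^K\alpha_jx^j=(x-a)\sum_{i=0}^{K-1}\beta_ix^i .
\end{equation}
Then $\sum_i\beta_i(\zeta_{i+1}-a\zeta_i)=\alpha\cdot\zeta$ for every
$\zeta\in\R^{K+1}$. In the situation of Lemma \ref{le:pairs}, let
$0\leq k\leq N-K$ and $\xi=\xi(s_k,\dots,s_{k+K-1})$. From \eqref{eq:w},
\eqref{eq:xi} and $t=a-\sigma\delta$ we get
\[
\delta(w_{k+i}-\sigma\xi_i)=(\xi_{i+1}-n_{k+i+1})-a(\xi_i-n_{k+i}).
\]
Multiplying by $\beta_i$ and summing gives
\begin{equation}\label{eq:key}
\delta\sum_{i=0}^{K-1}\beta_i(w_{k+i}-\sigma\xi_i)\equiv\alpha\cdot\xi
\pmod1 .
\end{equation}
We now construct many polynomials for which these congruences will be
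contradictory.

\begin{Lemma}\label{le:supply}
There is $c_2>0$, depending only on $\cU,K,\sigma$, with the following
property. Fix sufficiently small $\eta,\kappa>0$. For all large $H$ there
are $\gg H^K$ distinct numbers $a=t+\sigma\delta$ of degree $K$, each a
root of an integer polynomial \eqref{eq:P} such that
\begin{enumerate}[(a)]
\item $\kappa/(2H)\leq\delta\leq3\kappa/H$;
\item $H/2\leq\beta_0\leq2H$, and $0<(-\sigma)^i\beta_i\leq\eta\beta_0$
for $1\leq i<K$;
\item $\alpha\cdot\xi(\bs)\equiv\xi_0(\bs)\pmod1$ for every resonant
$\bs$;
\item $\dist(\alpha\cdot\xi(\bs),\Z)\geq c_2$ for every nonresonant $\bs$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: resonant words.} Let $D$ be a common denominator of the
vectors $\xi(\bs)$ with $\bs$ resonant. Choose a prime $q\nmid D$ and put
$L=Dq$. Choose an integer polynomial $P^0$ of degree $K$, with coefficient
vector $\alpha^0$, that is congruent to $1$ modulo $D$ and to a monic
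irreducible polynomial of degree $K$ modulo $q$. We take
\[
\alpha=\alpha^0+L(m_0,m),\qquad m_0\in\Z,\quad m=(m_1,\dots,m_K)\in\Z^K .
\]
Every such $P$ has degree $K$, is irreducible over $\Q$, and satisfies
(c).

\emph{Step 2: nonresonant words.} Consider the homomorphism
\[
\Phi(m)=\Big(\sum_{j=1}^Km_jt^j,\
\Big(L\sum_{j=1}^Km_j\xi_j(\bs)\Big)_{\bs\text{ nonresonant}}\Big)\bmod1
\]
from $\Z^K$ to a torus. Let $G$ be the closure of its image, and let
$\chi_0,\chi_\bs:G\to\R/\Z$ be the coordinates. Since $t$ is irrational,
$\chi_0$ is onto, and hence is an open map. Let $G_0$ be its kernel.

We claim that each $\chi_\bs(G_0)$ is infinite. Otherwise $n\chi_\bs$
vanishes on $G_0$ for some $n\geq1$, and so $n\chi_\bs=n'\chi_0$ for some
integer $n'$. Evaluating at the standard basis of $\Z^K$ gives
$nL\xi_j(\bs)-n't^j\in\Z$ for $1\leq j\leq K$. Then
\[
\xi(\bs)-\frac{n'}{nL}(1,t,\dots,t^K)
\]
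is a rational solution of \eqref{eq:xi}, a contradiction.

It follows that in each coset of $G_0$ the level sets of $\chi_\bs$ have
Haar measure zero. There are finitely many words, so the coset
$\chi_0=-P^0(t)/L$ contains a point at which
$\chi_\bs+\alpha^0\cdot\xi(\bs)\neq0$ for every nonresonant $\bs$. Choose
$c_2>0$ and an open neighbourhood $V\subset G$ of this point on which all
these quantities have distance at least $c_2$ from $0$. Since $\chi_0$ is
open, for each small $\kappa>0$ the open set
\[
V_\kappa=\big\{g\in V:\ \chi_0(g)+P^0(t)/L\in
-\sigma(\kappa/L,2\kappa/L)\bmod1\big\}
\]
is nonempty. If $\Phi(m)\in V_\kappa$, we can choose $m_0$ so that
\begin{equation}\label{eq:Pt}
\kappa<-\sigma P(t)<2\kappa .
\end{equation}
Condition (d) holds whatever $m_0$ is, because $\xi_0(\bs)=0$ for
nonresonant $\bs$.

\emph{Step 3: the root.} The coefficient vector of $(P(x)-P(t))/(x-t)$ is
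$\Psi m+O(1)$, for a fixed invertible linear map $\Psi$. Let
\[
B=\{b\in\R^K:\ |b_0-1|<\eta,\ \ \eta/4<(-\sigma)^ib_i<\eta/2
\ \text{ for }1\leq i<K\}.
\]
By Theorem \ref{th:weyl}, for large $H$ at least $c_3H^K$ vectors $m$
satisfy $\Psi m\in HB$ and $\Phi(m)\in V_\kappa$, where $c_3>0$. The
corresponding polynomials have $|\alpha_j|\leq CH$ for a constant $C$, and
\[
P'(t)=H\sum_ib_it^i+O(1)\qquad\text{for some }b\in B .
\]
Also $P''=O(H)$ near $t$. So if $\eta$ is small and $H$ is large, then
$0.8H\leq P'(x)\leq1.2H$ for $|x-t|\leq3\kappa/H$. By \eqref{eq:Pt}, $P$
has a root $a=t+\sigma\delta$ satisfying (a). Finally,
\[
\beta_i=\sum_{j>i}\alpha_ja^{j-i-1}
=\sum_{j>i}\alpha_jt^{j-i-1}+O(H\delta)=Hb_i+O(1),
\]
which gives (b).

\emph{Step 4: distinct roots.} We bound the number of our polynomials
whose content $f$ exceeds a given $F\geq1$. We may assume
$\kappa<\frac14$, so that the nonzero vector $(\alpha_1,\dots,\alpha_K)$
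determines $P$, by \eqref{eq:Pt}. For $K\geq2$ the number is at most
$\sum_{f>F}(3CH/f)^K=O(H^K/F)$.

For $K=1$, the vector $\alpha/f$ is a primitive lattice point $(p_0,p_1)$
of the parallelogram
\[
|p_1|\leq CH/f,\qquad|p_0+p_1t|\leq1/f ,
\]
whose area is $4CH/f^2$. The parallelogram has at most $2+8CH/f^2$
primitive points. Indeed, unless they lie on one line through the origin,
consecutive ones in angular order span with the origin nonoverlapping
triangles of area at least $\frac12$. Moreover, for each fixed
$\varepsilon>0$ and large $H$ it has none when $f\geq\varepsilon H$,
because $t$ is irrational. Summing over $f>F$ gives $O(H/F)+o(H)$.

In both cases we can fix $F$ so that, for large $H$, at least $c_3H^K/2$
of the polynomials have content at most $F$. They are irreducible over
$\Q$, so at most $2F$ of them share a given root.
\end{proof}

\begin{Proposition}\label{pr:lower}
Let $d$ be irrational, and assume one of the following:
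\begin{enumerate}[(A)]
\item $d>1$, $\sigma=1$ and $K=1$;
\item $d>2$, $\sigma=1$ and $K\geq2$;
\item $d>2$, $\sigma=-1$, $K\geq2$ and $0\notin S$.
\end{enumerate}
Then for small $\theta$ there are $\gg\theta^{-K}$ exceptional numbers of
degree $K$ and sign $\sigma$ with $\delta\geq\theta$. For each of them the
system is ULI in $2K$ steps.
\end{Proposition}

\begin{proof}
Let $W=1+\max_{\bs,i}|\xi_i(\bs)|$, and let $D$ be as in the last proof.
Apply Lemma \ref{le:supply} with $\eta\leq1$ and $\kappa$ so small that
\[
6KW\kappa<\min\{c_2,1/D\}\qquad\text{and, in cases (B) and (C),}\qquad
KW\eta<c_1/2 .
\]
Take $H=\kappa/(2\theta)$. For small $\theta$ we obtain $\gg\theta^{-K}$
numbers $a$ with $\theta\leq\delta\leq\delta_0$. None of them gives a ULDI
system. Suppose that one of them has a confusing pair of length $N$, where
$N=1$ in case (A) and $N=2K$ otherwise. We derive a contradiction.

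Let $0\leq k\leq N-K$. By (a) and (b), the left side of \eqref{eq:key} has
modulus at most $6KW\kappa$. By (d), the word $(s_k,\dots,s_{k+K-1})$ is
resonant. By (c), its $\xi_0\in D^{-1}\Z$ has distance less than $1/D$
from $\Z$, so it is an integer. The left side of \eqref{eq:key} is then an
integer of modulus less than $1$. Therefore
\begin{equation}\label{eq:exact}
j_k:=\sigma\xi_0\in\Z,\qquad
\sum_{i=0}^{K-1}\beta_i(w_{k+i}-\sigma\xi_i)=0 .
\end{equation}
In case (A) this says that $w_0$ is an integer, whereas $0<w_0<1$.

In cases (B) and (C), \eqref{eq:exact} and (b) give
\begin{equation}\label{eq:near}
|w_k-j_k|\leq KW\eta<c_1/2\qquad(0\leq k\leq K),
\end{equation}
so $j_k\in\{0,1\}$. In a resonant word $\xi_i$ depends only on the letter
in position $i$. Hence \eqref{eq:exact} for $k=0$ reads
\begin{equation}\label{eq:last}
\sum_{i=0}^{K-1}\beta_i(w_i-j_i)=0 .
\end{equation}

In case (B), \eqref{eq:neighbours} and \eqref{eq:near} give
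$j_i+j_{i+1}=1$ for $i\leq K-2$. As $0<w_i<1$, the numbers $w_i-j_i$ are
nonzero and alternate in sign. So do the $\beta_i$. All terms of
\eqref{eq:last} are thus nonzero and of one sign, which is impossible.

In case (C), the same inequalities give $j_0=\dots=j_{K-1}$, and all
$\beta_i$ are positive. If the common value is $1$, every term of
\eqref{eq:last} is negative, because $w_i<1$. If it is $0$, then the first
word has $\xi_0=\xi_1=0$, because $K\geq2$. By \eqref{eq:xi} this gives
$s_0=0$, contrary to $0\notin S$.
\end{proof}

\subsection{The counting theorem}

\begin{Theorem}\label{th:main}
Let $\cU$ be a finite alphabet with minimum gap $d$, let $K\geq1$, and let
$\nu$ be given by \eqref{eq:nu}. The following hold as $\theta\to0$.
\begin{enumerate}[(i)]
\item $\cN_K(\theta)=O(\theta^{-\nu})$.
\item If $d>1$ is irrational, then
$\cN_K^+(\theta)\asymp\cN_K(\theta)\asymp\theta^{-\nu}$. In particular,
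$d-1$ is an accumulation point of $\cE_K$.
\item If $\{0,d\}\subset\cU$, then $\cE$ has no negative element. If
$\{0,d\}\not\subset\cU$, $d>2$ is irrational and $K\geq2$, then
$\cN_K^-(\theta)\asymp\theta^{-K}$.
\end{enumerate}
Consequently, for irrational $d>2$ and $K\geq2$, the set of accumulation
points of $\cE_K$ is $\{d-1\}$ if $\{0,d\}\subset\cU$, and $\{d-1,1-d\}$
otherwise.
\end{Theorem}

\begin{proof}
Part (i) is Proposition \ref{pr:upper}. The lower bound in (ii) follows
from Proposition \ref{pr:lower}: use case (A) and $\cE_1\subset\cE_K$ if
$d<2$ or $K=1$, and case (B) otherwise.

Let $\{0,d\}\subset\cU$, $a<0$ and $\delta>0$. The constant inputs $0$ and
$d$ have the fixed points $0$ and $d/(1+|a|)$. Both lie in $[0,1)$, so the
system is not ULI. If instead $\{0,d\}\not\subset\cU$, then $0\notin S$,
and case (C) gives the lower bound in (iii). The last assertion follows
from (i)--(iii).
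\end{proof}

\begin{Remark}
Example 1 of \cite{DMB} treats $\cU=\{-nd,\dots,0,\dots,nd\}$ with $d$
irrational. It infers that both accumulation points are present by solving
an inequality that is only necessary for $a$ to be exceptional. For $d>1$,
Theorem \ref{th:main} confirms the positive point and shows that the
negative one is absent.
\end{Remark}

\section{Examples}\label{sec:examples}

\begin{Example}[The constant in Theorem \ref{th:height}]
Let $n\geq2$ be an integer, $\cU=\{0,n\}$ and $a=n$. Then $y(1)-ny(0)$
lies in $[0,n-1]$ if $u(0)=0$, and in $[n,2n-1]$ if $u(0)=n$. The system
is ULI in one step and $\delta=1$, so $a\in\cE$. Here
$\gamma\MM(a)=n/(n+1)$. Hence $4$ cannot be replaced by a constant less
than $1$.
\end{Example}

\begin{Example}[Unbounded degree]
Let $\cU=\{-d/2,d/2\}$ with $d>2$ irrational. We show that for every $r$
the $r$-th derived set of $\cE$ contains points larger than $d-1$. So the
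degree bound, which Theorem \ref{th:height} does not need, cannot be
removed from the discreteness statement of \cite{DMB}.

Let $a>0$ and $0<\delta<\delta_0$. By Lemma \ref{le:pairs}, the two inputs
of a confusing pair are always opposite, so the midpoints satisfy
$m_k=a^km_0$. By \eqref{eq:g} we have $l_k+r_k\leq1$, so each $m_k$ is
within $\delta/2$ of $\frac12+\Z$. We use the familiar argument with the
length of a polynomial (compare \cite{Dub}). Suppose that $Q\in\Z[x]$
vanishes at $a$, that $Q(1)$ is odd, and that $\delta\|Q\|_1<1$. A
confusing pair of length $\deg Q$ would put $0=\sum_kQ_km_k$ at distance
less than $\frac12$ from $\frac12+\Z$. Hence $a\in\cE$.

Let $\mathcal F_r$ be the set of $a>0$ with $0<\delta<\delta_0$ that are
simple roots of some $Q\in\Z[x]$ with $Q(1)$ odd and
$\delta(\|Q\|_1+2r)<1$. We have shown that $\mathcal F_0\subset\cE$. Let
$a\in\mathcal F_{r+1}$, with polynomial $Q$. Since $a>1$, the functions
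$Q+2x^{-n}$ converge to $Q$ in $C^1$ near $a$. So for large $n$ the
polynomial $x^nQ+2$ has a simple real root $a_n\neq a$, with $a_n\to a$
and $a_n\in\mathcal F_r$. By induction, $\mathcal F_r$ lies in the $r$-th
derived set of $\cE$.

Finally, $\mathcal F_r$ is nonempty. As $d$ is irrational, there are an
odd $p$ and an even $q>0$ with $p-q(d-1)$ positive and arbitrarily small.
For $a=p/q$ and $Q=qx-p$ we then have
$\delta(\|Q\|_1+2r)\leq(p-q(d-1))(d+1+2r)<1$.
\end{Example}

\begin{Example}[Rational $d$]
Let $\cU=\{\pm\pi,\pm\pi+\frac32\}$, so that $d=\frac32$. We show that
$\cE_1$ is finite. Thus irrationality cannot be dropped from Theorem
\ref{th:main}(ii). By Theorem \ref{th:height}, it suffices to exclude the
fractions $a=p/q$ in lowest terms with $\frac12<|a|\leq\frac34$ and $q>4$.

For these, $\delta\geq1/(2q)$. Choose $s=\pm\pi$ so that the fractional
part of $qs$ lies in $(0,\frac12)$. Then there are integers $n_0,n_1$ with
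$an_0-n_1+\tilde s=\delta w_0$ and $0<w_0<1$. Solve each of the two
equations \eqref{eq:lr} for $k=0$ by taking its two unknowns equal. This
gives a confusing pair of length $1$.

Continue with equal inputs, so that $|z(k)|<\frac34$ for $k\geq2$. Adding
an integer multiple of $q^{k-1}$ to both initial states moves the states
before time $k$ by integers. It moves those at time $k$ by an arbitrary
multiple of $1/q$ modulo $1$. Since $1/q<\frac14$, we can put the two
states in one cell at times $2,3,\dots$ in turn. There are confusing pairs
of every length, so $a\notin\cE$.
\end{Example}

\begin{Example}[The constant in Corollary \ref{co:epsilon}]
Conjecture 1 of \cite{DM} predicts $\epsilon(a)=1/\MM(a)$. This fails for
the roots of $x^2+nx-1$, where $n\geq7$ is an integer. Here
$\MM(a)=(n+\sqrt{n^2+4})/2>n$, and we show that $\epsilon(a)\geq1/n$.

Put $\varphi_1=\varphi_2=\varphi_3=\frac12$ and
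$\varphi_4=\varphi_5=-\frac12$. Choose $\zeta=(\zeta_0,\dots,\zeta_6)$
with $\zeta_{k+1}+n\zeta_k-\zeta_{k-1}=-\varphi_k/n$ for $1\leq k\leq5$.
If $\epsilon(a)<1/n$, then $\zeta+f/n\in\Gamma_6$ for some $f\in[0,1]^7$.
Hence
\[
j_k:=f_k+\frac{f_{k+1}-f_{k-1}-\varphi_k}{n}\in\Z\qquad(1\leq k\leq5).
\]
We have $|j_k-f_k|<\frac14$, so $j_k\in\{0,1\}$. Moreover
\[
j_k=0\ \Rightarrow\ f_{k+1}-f_{k-1}\leq\varphi_k,\qquad
j_k=1\ \Rightarrow\ f_{k+1}-f_{k-1}\geq\varphi_k .
\]
For $k=1,2$, the value $j_k=1$ would give $f_{k+1}\geq\frac12$, then
$j_{k+1}=1$, and then $f_k\leq\frac12$, which is absurd. So $j_1=j_2=0$.
In the same way $j_4=0$ would give $j_5=0$ and then $f_4\geq\frac12$, so
$j_4=1$. Now $f_4-f_2>\frac12$ forces $j_3=1$. Then $f_3-f_1>\frac12$
forces $j_2=1$, a contradiction.
\end{Example}

\section{Conclusions}\label{sec:conclusions}

For any alphabet, ULI and ULDI can differ only at algebraic gains whose
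Mahler measure is below an explicit bound, independent of the degree. In
bounded degree, and for irrational $d>1$, we have found the order of
growth of the number of these gains. The exponent is $1$ when the
threshold systems $|a|=d-1$ are contractive and $K$ when they are
expansive.

Some cases remain open. We have no general lower bound for rational $d$.
When $\{0,d\}\not\subset\cU$, we have not decided in general whether $1-d$
is an accumulation point for $K=1$ or for $1<d<2$. The best constant in
Theorem \ref{th:height} is known only to lie between $1$ and $4$.

\section{Notations}\label{sec:notations}

\begin{enumerate}
\item $\cU$, $d$: the input alphabet and its minimum gap;
\item $z$, $v$: state and input of the difference system;
\item $\sigma$, $\delta$, $\gamma$: the sign of $a$, the number $|a|+1-d$,
and $\delta/(1+|a|)$;
\item $\cE$, $\cE_K$, $\cN_K$, $\cN_K^\pm$: the exceptional sets and their
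counting functions;
\item $\Lambda_N$, $\Gamma_N$: the integer relations among $1,a,\dots,a^N$,
and $\R(1,a,\dots,a^N)+\Z^{N+1}$;
\item $\MM$, $P_a$: Mahler measure and primitive minimal polynomial;
\item $\lambda_A(C)$: first Dirichlet eigenvalue of $C$ with weight $A$;
\item $\epsilon(a)$: the density constant in Corollary \ref{co:epsilon};
\item $\nu$: the exponent \eqref{eq:nu};
\item $t$, $S$: the threshold $\sigma(d-1)$, and the set of $s\in\cU$ with
$s+d\in\cU$;
\item $w_k$, $\xi(\bs)$, $\alpha$, $\beta$: see \eqref{eq:w},
\eqref{eq:xi} and \eqref{eq:P}.
\end{enumerate}

\end{document}
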